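# Traveling Salesman Problems with profits and short service times

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a cycle, the Orienteering Problem and the Prize-Collecting TSP take linear time without service times and are NP-hard with them. We ask how much of this gap remains when the service times are integers bounded by $\sigma$, while traveling times and profits are arbitrary nonnegative integers. We solve both problems exactly on a cycle with $n$ customers in time $\sigma^{10}n$, up to logarithmic factors. The best turning point of a tour is not monotone in the budget, but we show that it always lies on one of $O(\sigma^5)$ monotone curves, which can be found quickly. The algorithm extends to all networks with at most two ends. On every other topology the problems are 3SUM-hard even without service times. Under the Strong Exponential Time Hypothesis, the dependence on $\sigma$ cannot be made an additive polynomial, even on a path.

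**Keywords:** Routing problem with profit; Service times; Fine-grained complexity; Knapsack; Path; Cycle

## 1. Introduction

In a Traveling Salesman Problem with profits, a vehicle decides which customers to serve as well as how to reach them [10]. Angelelli, Bazgan, Speranza and Tuza [4] classified these problems by the topology of the network and by the presence of service times. On paths and cycles the two service settings differ sharply. The Orienteering Problem (OP) and the Prize-Collecting TSP (PCTSP) take linear time without service times and are NP-hard with them.

The hardness proof stores the weights of a knapsack instance in the service times, so it needs very long services. In many applications a service lasts a few time units, while roads are long and profits vary widely. This suggests the following question: *on which networks can OP and PCTSP be solved in nearly linear time when service times are short?* The reduction of [4] that removes service times does not help, because it attaches a leaf to every customer and destroys the topology.

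The remainder of this section gives definitions, earlier work and our results. Section 2 contains the lower bounds. In Section 3 we study how the best turning point on a path depends on the budget. Section 4 derives the algorithms for cycles and other networks.

### 1.1. Problem definitions

A network is a connected graph $G=(V,E)$ with a depot $0$ and customers $1,\dots,n$. Every edge has a traveling time, and every customer $v$ has a profit $p_v$ and a service time $s_v$. All data are nonnegative integers. A tour is a closed walk from the depot together with a set $Y$ of customers on it that are served. It may pass other customers without serving them. Its profit is $p(Y)=\sum_{v\in Y}p_v$, and its duration is its traveling time plus $s(Y)=\sum_{v\in Y}s_v$.

- **OP:** maximize the profit subject to duration at most $T_{\max}$.
- **PCTSP:** minimize the duration subject to profit at least $P_{\min}$.

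We put $\sigma=\max\{1,s_1,\dots,s_n\}$. No bound is imposed on the other numbers. Arithmetic operations have unit cost, and all our algorithms are deterministic.

The number of *ends* of a network is
$$k(G)=2(|E|-|V|+1)+\ell(G),$$
where $\ell(G)$ counts the vertices of degree one other than the depot. Subdividing an edge does not change $k(G)$. The networks with at most two ends are:

- paths, with the depot anywhere;
- cycles;
- paths and cycles joined to the depot by one access path.

### 1.2. Earlier results

Let $P$ be the total profit. With service times, [4] solves OP in $O(nT_{\max})$ or $O(nP)$ time on a path leaving the depot, and in $O(n^2T_{\max})$ or $O(n^2P)$ time on a cycle. The bounds for PCTSP are analogous. Buchin et al. [7] study orienteering on restricted graph classes, with and without time windows.

Standard methods remove the dependence on $T_{\max}$ and $P$, but remain quadratic on a cycle. In each direction one can tabulate the best profit for every turning point and every total service time, and then match the two sorted lists as in [13]. This takes $O(n^2\sigma\log(n\sigma))$ time. Even after dominated entries are removed, the lists can have quadratic length (see Section 3.3).

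If all traveling times vanish, OP is the knapsack problem. An optimal knapsack solution is close to the greedy one, as shown by Eisenbrand and Weismantel [9]. This led to the $O(n+\sigma^3)$ algorithm of Polak, Rohwedder and Węgrzycki [16], and to the $\tilde O(n+\sigma^2)$ algorithms of Bringmann [6] and Jin [15]. These techniques handle one budget on a path leaving the depot, where there are only $n$ turning points. A cycle has quadratically many pairs of turning points.

For equal service times, the best turning point moves monotonically with the budget, and divide and conquer applies. This idea is known from the programming task *Holiday* [14], and it is the closest predecessor of our algorithm. Monotonicity fails for unequal service times. We know of no earlier subquadratic algorithm on cycles for that case.

### 1.3. Our results

Our main result is that OP on a cycle can be solved in $O(\sigma^{10}n\log^2n)$ time (Theorem 11). The same bound holds on every network with at most two ends, and each further end costs a factor $n$ (Theorem 12). PCTSP costs one more logarithmic factor (Theorem 13).

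The algorithms rest on a substitute for monotonicity. On a path leaving the depot, a family of $O(\sigma^5)$ monotone functions supplies an optimal turning point for every budget (Theorem 8). A natural attempt is to split the budgets into residue classes modulo $\operatorname{lcm}(1,\dots,\sigma)$, but there are exponentially many such classes. We use only moduli up to $\sigma$. Within such a class, two turning points may still overtake each other many times. We prove that, for a suitable class and sufficiently distant turning points, only the first overtaking matters, and that binary search finds it.

Two lower bounds delimit the result. With three or more ends, both problems are 3SUM-hard without service times (Theorem 1). Although 3SUM can now be solved in truly subquadratic time [3], the known exponents remain above $1.9$ [17]. Thus, unless 3SUM can be solved in time $n^{1+o(1)}$, the problems on the subdivisions of a fixed network, with $\sigma=n^{o(1)}$, take time $n^{1+o(1)}$ **if and only if** that network has at most two ends.

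Second, under the Strong Exponential Time Hypothesis (SETH), no bound $\tilde O(n+\sigma^{O(1)})$ of the kind known for knapsack is possible, even on a path (Theorem 2).

**Table 1.** OP with service times at most $\sigma$.

| Network | Upper bound | Lower bound |
|---|---|---|
| Path leaving the depot, all budgets | $O(\sigma^5n\log^2(n\sigma))$, then $O(\sigma^7\log n)$ per budget | no $n^{1+o(1)}\sigma^{1-\delta}+\sigma^{O(1)}$ for one budget, under SETH |
| Cycle, or any network with two ends | $O(\sigma^{10}n\log^2 n)$ | as for paths |
| Fixed number $k\ge3$ of ends | $O(\sigma^{10}n^{k-1}\log^2n)$ | 3SUM-hard without service times |

We have not optimized the power of $\sigma$. On cycles the new bound beats the quadratic one when $\sigma$ is below roughly $n^{1/9}$. The best possible power remains open.

## 2. Lower bounds

OP and PCTSP have the same decision version, so each reduction applies to both.

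### 2.1. Networks with three ends

In 3SUM we are given three sets of $N$ integers in $[0,U]$, with $1\le U\le N^{O(1)}$, and a target $t\in[0,3U]$. We must decide whether $t$ is a sum of one number from each set.

**Theorem 1.** *Fix a network $G_0$ with $k(G_0)\ge3$. Then 3SUM reduces in $O(N\log N)$ time to* OP *and to* PCTSP *on a subdivision of $G_0$ with $O(N)$ customers and no service times.*

**Proof.** Add $4U$ to every number and $12U$ to $t$. Fewer than three numbers can then no longer sum to $t$.

Choose a spanning tree of $G_0$. Subdivide each other edge twice, and give its middle part traveling time $2t+1$. Deleting these middle parts leaves a tree with $k(G_0)$ leaves other than the depot. Choose three of these leaves, one for each set.

For a set $x_1<\dots<x_N$, replace the pendant edge of its leaf by a path with customers at distances $x_1,\dots,x_N$. Their profits are $x_1,x_2-x_1,\dots,x_N-x_{N-1}$. All remaining traveling times and profits are zero. Going to depth $x$ on one of these paths and returning costs $2x$ and earns $x$. Hence a tour of duration at most $2t$ and profit at least $t$ exists exactly when the 3SUM instance is positive. □

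### 2.2. Paths with service times

We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Assume SETH. For all $\varepsilon,\gamma>0$ there is a constant $d$ such that no algorithm decides, in time $O(N^{1+\gamma-\varepsilon})$, whether at least one of $N$ Subset Sum instances is positive, where each instance has at most $d\log N$ numbers and a target of size $O(N^\gamma)$.

**Theorem 2.** *Assume SETH. There are no constants $\delta\in(0,1)$ and $C\ge1$ for which* OP *or* PCTSP *on paths leaving the depot can be solved in time $O(n^{1+o(1)}\sigma^{1-\delta}+\sigma^C)$.*

**Proof.** Take instances $(A_b,t_b)$, $b=1,\dots,N$, with positive numbers and targets. Discard numbers exceeding their target, and double all numbers and targets. Put $W=2\max_b t_b$ and
$$C_b=t_b+(N-b+1)W,\qquad V_b=2bt_b+\sum_{j=b}^N(2j+1)W .$$
The $C_b$ are even and strictly decreasing. The $V_b$ are nonincreasing, since $(2b+1)W\ge(2b+2)t_{b+1}$.

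Set $T_{\max}=C_1$, and place location $b$ at distance $(C_1-C_b)/2$ from the depot. Customers at the same location are joined by edges of time zero. There are three kinds of customers.

- For $j=1,\dots,N$, location 1 has a *filler* with service time $W$ and profit $(2j+1)W$.
- For $x\in A_b$, location $b$ has a customer with service time $x$ and profit $2bx$.
- For $b\ge2$, location $b$ has a *bonus* customer with service time zero and profit $V_{b-1}-V_b$.

A tour turning at location $b$ can collect $V_1-V_b$ in bonuses and has time $C_b$ for service. The set $Y$ of its other served customers satisfies
$$p(Y)=2b\,s(Y)+\sum_{v\in Y}(p_v-2bs_v)\le 2bC_b+\sum_{j\ge b}(2j+1-2b)W=V_b .$$
Equality holds exactly when $s(Y)=C_b$ and $Y$ consists of the fillers $b,\dots,N$ and some customers from $A_b$. The latter must then sum to $t_b$. So profit $V_1$ is attainable if and only if some instance is positive.

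We have $n=O(N\log N)$ and $\sigma=O(N^\gamma)$, and all numbers are polynomial in $N$. Taking $\gamma=1/C$ and $\varepsilon=\gamma\delta/2$ proves the claim. □

The theorem extends to cycles by closing the path with an edge of time $T_{\max}+1$. It extends to any other topology by placing the path on one end, as in the proof of Theorem 1.

## 3. Turning points on a path

An *arm* consists of *stations* $0,\dots,m$, integers $0=a_0<a_1<\dots<a_m$, and customer sets $L_0\subsetneq\dots\subsetneq L_m$. A path leaving the depot defines an arm: the $a_i$ are the distinct round-trip times, and $L_i$ contains the customers within distance $a_i/2$.

For a customer set $L$ and an integer $y\ge0$, let
$$K(L,y)=\max\{p(Y):Y\subseteq L,\ s(Y)\le y\}.$$
The best profit with budget $c$ and turning point $i$ is
$$f(i,c)=K(L_i,c-a_i),$$
which we take to be $-\infty$ if $c<a_i$. A station maximizing $f(i,c)$ is *optimal at* $c$.

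### 3.1. Knapsack preliminaries

Customers with service time zero are always served, and contribute a term to $K(L,y)$ that does not depend on $y$. We represent idle time by one infinite sequence of dummy customers with service time 1 and profit 0. Let $L^+$ consist of the dummies and the members of $L$ with positive service time. A *solution for $(L,y)$* is a set $Y\subseteq L^+$ with $s(Y)=y$.

Order all customers with positive service time by nonincreasing $p_v/s_v$, breaking ties once and for all and putting the dummies last. Let $\Gamma(L,y)$ be the longest initial segment of $L^+$ with service time at most $y$. Then
$$y-\sigma<s(\Gamma(L,y))\le y .$$
The next lemma is known [9,16], and we include its short proof.

**Lemma 3.** *Some optimal solution for $(L,y)$ differs from $\Gamma(L,y)$ in fewer than $2\sigma$ customers.*

**Proof.** Choose an optimal $Y$ closest to $\Gamma=\Gamma(L,y)$. Give the service times in $Y\setminus\Gamma$ a plus sign and those in $\Gamma\setminus Y$ a minus sign. Their sum lies in $[0,\sigma)$. List them so that, as long as possible, a positive term follows a nonpositive partial sum and a negative term follows a positive one. All partial sums then lie in $(-\sigma,\sigma]$.

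With $2\sigma$ or more terms, two partial sums coincide, counting the empty one. This gives nonempty subsets of $Y\setminus\Gamma$ and $\Gamma\setminus Y$ with equal service time. Replacing the first by the second loses no profit and brings $Y$ closer to $\Gamma$, a contradiction. □

We need the algorithm of [16] in the form of a data structure.

**Lemma 4.** *Consider two arms with disjoint customer sets $(L_i)$ and $(L'_j)$, and $n$ customers in all. After $O(n\log n)$ preprocessing, the following query takes $O(\sigma^3\log n)$ time: given $y\ge0$ and a set $L$ of the form $L_i$, $L'_j$ or $L_i\cup L'_j$, compute $K(L,y')$ for all $y\le y'<y+\sigma^2$.*

**Proof.** For each arm, take a balanced binary tree over the positions in the customer order, and insert the customers station by station. Each node stores the total service time and profit below it. Keep all versions by path copying [8]. Keep a similar sparse tree for each service time that occurs, and prefix sums for the profits of customers with service time zero. Dummies are implicit. Descending at most two trees simultaneously finds the last position, service time and profit of $\Gamma=\Gamma(L,y)$ in $O(\log n)$ time.

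By Lemma 3, for each $y'$ in the window, some optimal solution differs from $\Gamma$ by customers of total service time at most $2\sigma^2+\sigma^2+\sigma\le4\sigma^2$. Suppose it has $d_w$ more customers of service time $w$ than $\Gamma$ has. Then $\sum_w w|d_w|\le4\sigma^2$.

Among customers of equal service time, it is best to take the most profitable ones. The change in profit caused by $d_w$ is therefore a concave function of $d_w$. We tabulate these functions by listing, for each $w$, up to $4\sigma^2/w$ customers on either side of the last position of $\Gamma$. This takes $O(\sigma^3\log n)$ time.

Now process $w=1,\dots,\sigma$, keeping the best change in profit for each change in service time in $[-4\sigma^2,4\sigma^2]$. Within a residue class modulo $w$, a step is a $(\max,+)$-convolution with a concave sequence, which takes linear time [2,5]. All steps together take $O(\sigma^3)$ time. □

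### 3.2. An exchange lemma

The optimal station need not be monotone in the budget. Put many customers with service time 3 and profit 3 at the depot, and one with service time zero and profit 1 at distance 1. Until the depot customers run out, the trip pays exactly when $c\equiv2\pmod3$.

The modulus in this example is the service time of the last customers that the vehicle can afford. In general it changes with both the station and the budget. Set
$$\Delta=6\sigma^3 .$$
For $c\ge a_i+\Delta$, define the *margin*
$$M(i,c)=\Gamma(L_i,c-a_i)\setminus\Gamma(L_i,c-a_i-\Delta).$$
We call $w\in\{1,\dots,\sigma\}$ *abundant at* $(i,c)$ if at least $5\sigma$ members of $M(i,c)$ have service time $w$.

**Lemma 5.** *For every $b\ge a_i+\Delta$, some $u$ is abundant at $(i,c)$ simultaneously for all $c\in[b,b+\sigma^2)$.*

**Proof.** Put $y=b-a_i$. All these margins contain $\Gamma(L_i,y)\setminus\Gamma(L_i,y-\Delta+\sigma^2)$. The service time of this set exceeds $\Delta-\sigma^2-\sigma\ge5\sigma^3-\sigma$. If each service time occurred in it fewer than $5\sigma$ times, its total would be at most $(5\sigma-1)\sigma^2\le5\sigma^3-\sigma$. □

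**Lemma 6** (Exchange Lemma). *Let $a_j\ge a_i+\Delta$ and $a_j\le c'\le c$. If $c-c'$ is divisible by a number $w$ that is abundant at $(i,c)$, then*
$$f(j,c)-f(i,c)\ \ge\ f(j,c')-f(i,c').$$

**Proof.** Let $Y$ and $X$ be optimal solutions for $(L_i,c-a_i)$ and $(L_j,c'-a_j)$, chosen as in Lemma 3. We find a set $Z\subseteq Y\setminus X$ with $s(Z)=c-c'$.

The set $\Gamma(L_j,c'-a_j)\cap L_i^+$ is an initial segment of $L_i^+$ with service time at most $c'-a_j\le c-a_i-\Delta$. It is therefore disjoint from $M(i,c)$. Thus $X$ contains fewer than $2\sigma$ members of the margin, and $Y$ omits fewer than $2\sigma$. It follows that $Y\setminus X$ contains $\sigma$ customers with service time $w$. Put these in reserve.

Among any $w$ integers, some nonempty subcollection has a sum divisible by $w$. We can therefore split the rest of $Y\setminus X$ into packets of at most $w$ customers, each with service time divisible by $w$, leaving fewer than $w$ customers over. We have
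$$s(Y\setminus X)\ge s(Y)-s(X)\ge c-c'+\Delta,$$
so the packets have total service time at least $c-c'+\Delta-2\sigma^2>c-c'$.

Add packets to $Z$ until the next one would make $s(Z)$ exceed $c-c'$. The deficit is a multiple of $w$ smaller than $w\sigma$, and the reserve fills it exactly.

Now $Y\setminus Z$ is a solution for $(L_i,c'-a_i)$, and $X\cup Z$ is a solution for $(L_j,c-a_j)$. Their total profit is $p(Y)+p(X)$. Adding the customers with service time zero gives $f(i,c')+f(j,c)\ge f(i,c)+f(j,c')$. □

Abundance is required only at the larger budget. We use this twice, in Lemma 7 and in Theorem 8.

Let $R$ be a residue class modulo some $w\le\sigma$, and let $a_j\ge a_i+\Delta$. The *first overtaking* of $i$ by $j$ in $R$ is
$$\tau_R(i,j)=\min\{c\in R: c\ge a_j,\ f(j,c)\ge f(i,c)\}.$$
It is less than $a_j+(n+1)\sigma$, because $f(j,c)=p(L_j)\ge f(i,c)$ once $c\ge a_j+n\sigma$. Station $i$ may regain the lead afterwards, so a binary search on single budgets does not work. A search on windows does.

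**Lemma 7.** *After the preprocessing of Lemma 4, $\tau_R(i,j)$ can be computed in $O(\sigma^3\log^2(n\sigma))$ time.*

**Proof.** Write $\tau=\tau_R(i,j)$. For $b\ge a_j$, call the window $[b,b+\sigma^2)$ *positive* if it contains some $c\in R$ with $f(j,c)\ge f(i,c)$. We claim that it is positive exactly when $\tau<b+\sigma^2$.

Only the case $\tau<b$ needs an argument. By Lemma 5, some $u$ is abundant for station $i$ throughout the window. Since $uw\le\sigma^2$, the window contains a budget $c\equiv\tau\pmod{uw}$. Then $c\in R$, and Lemma 6, applied with $u$ and $c'=\tau$, gives $f(j,c)\ge f(i,c)$.

Two queries of Lemma 4 test a window. Binary search finds the first positive window in $O(\log(n\sigma))$ tests. That window contains $\tau$, which we read off. □

### 3.3. Covering the optimal stations by monotone functions

For a step function $h$, let $|h|$ denote the number of its constant pieces.

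**Theorem 8.** *For an arm with $n$ customers, one can construct in $O(\sigma^5n\log^2(n\sigma))$ time a family $\mathcal H$ of nondecreasing functions from budgets to stations such that:*

(i) *$|\mathcal H|=O(\sigma^5)$ and $\sum_{h\in\mathcal H}|h|=O(\sigma^2n)$;*

(ii) *for every integer $c\ge0$, some $h\in\mathcal H$ has $h(c)$ optimal at $c$.*

**Proof.** Divide the stations into at most $\Delta$ groups according to their indices modulo $\Delta$. Two stations $i<j$ of the same group satisfy $a_j\ge a_i+\Delta$. We build one function for each nonempty group and each residue class $R$ of modulus at most $\sigma$.

Fix a group and a class $R$. Call a station $i$ of the group a *champion at* $c$ if
$$\tau_R(g,i)\le c<\tau_R(i,j)$$
for all earlier stations $g$ and all later stations $j$ of the group. Each inequality is required whenever the station it mentions exists. A budget need not have a champion.

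*Construction.* We build a nondecreasing $h$ that equals the champion wherever one exists. We use a stack of candidates, as in [11,12]. The stations on the stack carry increasing starting budgets, and $h(c)$ is the last one whose start is at most $c$.

Push the first station with start 0, and insert the others in increasing order. To insert $j$, pop the top station $i$ as long as $\tau_R(i,j)$ is at most the start of $i$. The first station is never popped, since $\tau_R(i,j)\ge a_j>0$. Then push $j$ with start $\tau_R(i,j)$, where $i$ is the station now on top.

We check by induction that $h$ agrees with every champion among the stations inserted so far. If the new station $j$ is a champion at $c$, its start is at most $c$, so $h(c)=j$.

If an older station $i$ is a champion at $c$, it was one before the insertion, so $h(c)=i$ held. Its start is at most $c<\tau_R(i,j)$, so it is not popped. Its successor on the stack is either unchanged, or is $j$ with start $\tau_R(i,j)>c$. In both cases $h(c)=i$ still holds.

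*Size and time.* For each of the $O(\sigma^2)$ classes, every station is pushed once and popped at most once. This proves (i). The construction computes $O(\sigma^2n)$ first overtakings, so Lemma 7 gives the time bound.

*Proof of* (ii). Let $i$ be the last station that is optimal at $c$. If $c\ge a_i+\Delta$, choose $w$ abundant at $(i,c)$. Otherwise choose $w=1$. Let $R$ be the class of $c$ modulo $w$. We show that $i$ is a champion at $c$ for its group and $R$.

For an earlier station $g$ of the group, we have $c\in R$, $c\ge a_i$ and $f(i,c)\ge f(g,c)$. Hence $\tau_R(g,i)\le c$.

Suppose that a later station $j$ of the group has $c'=\tau_R(i,j)\le c$. Then $c\ge a_j\ge a_i+\Delta$, so $w$ is abundant at $(i,c)$, and it divides $c-c'$. Lemma 6 gives
$$f(j,c)-f(i,c)\ge f(j,c')-f(i,c')\ge0,$$
contrary to the choice of $i$. □

**Corollary 9.** *A path leaving the depot can be preprocessed in $O(\sigma^5n\log^2(n\sigma))$ time so that the optimal value of* OP *for any budget can be returned in $O(\sigma^7\log n)$ time.*

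**Proof.** For a budget $c$, only the $\sigma$ classes containing $c$ are needed in each of the $O(\sigma^3)$ groups. Find each $h(c)$ by binary search and evaluate it by Lemma 4. □

An explicit list of the efficient solutions could not be built this quickly, even for $\sigma=1$. Place $n/2$ customers of profit 1 at the depot, and $n/2$ customers of profit $n$ at distances $n,2n,3n,\dots$, all with unit service time. Every pair $0\le i,q\le n/2$ gives an efficient tour of duration $(2n+1)i+q$ and profit $ni+q$.

## 4. Exact algorithms

A *two-arm instance* consists of arms $(a_i,L_i)$ and $(a'_j,L'_j)$ with disjoint customer sets. A tour chooses stations $i$ and $j$, travels for time $a_i+a'_j$, and serves a subset of $L_i\cup L'_j$. A path with the depot in its interior is such an instance.

### 4.1. Orienteering problem

**Lemma 10.** OP *on a two-arm instance can be solved in $O(\sigma^{10}n\log^2n)$ time.*

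**Proof.** Construct the families $\mathcal H$ and $\mathcal H'$ of Theorem 8. For each $h\in\mathcal H$ and $h'\in\mathcal H'$, list the distinct pairs
$$\bigl(h(c),\,h'(T_{\max}-c)\bigr),\qquad 0\le c\le T_{\max}.$$
There are at most $|h|+|h'|$ of them, and merging the two lists of breakpoints finds them. By Theorem 8(i), we list $O(\sigma^7n)$ pairs in all.

For each listed pair $(i,j)$ with $a_i+a'_j\le T_{\max}$, compute
$$K(L_i\cup L'_j,\ T_{\max}-a_i-a'_j)$$
by Lemma 4, and return the largest value. The served customers are recovered by backtracking in that query. The total time is $O(\sigma^{10}n\log n+\sigma^5n\log^2(n\sigma))$, which is within the stated bound.

Every computed value is the profit of a feasible tour. Conversely, suppose that an optimal tour spends time $c$ on the first arm, including service. By Theorem 8(ii), some listed pair $(i,j)$ has $i$ optimal at $c$ on the first arm and $j$ optimal at $T_{\max}-c$ on the second. The value computed for this pair is at least the optimum. □

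**Theorem 11.** OP *on a cycle with service times at most $\sigma$ can be solved in $O(\sigma^{10}n\log^2n)$ time.*

**Proof.** Let $\Lambda$ be the length of the cycle. Going around once reaches all customers, so the best tour with traveling time at least $\Lambda$ is found by one knapsack query.

Choose an edge containing the point opposite the depot. Every tour using this edge travels for time at least $\Lambda$. All other tours lie in the path obtained by deleting the edge, and Lemma 10 applies. □

**Theorem 12.** *For every fixed $k\ge2$,* OP *on networks with at most $k$ ends and service times at most $\sigma$ can be solved in $O(\sigma^{10}n^{k-1}\log^2n)$ time.*

**Proof.** Call the depot and the vertices of degree other than two *nodes*. They divide the network into $O(k)$ *chains*, which are paths between nodes and may be closed.

Some optimal tour uses each edge at most twice. Since all its degrees are even, the multiplicities along a chain have equal parity. Thus a chain is either traversed completely, once or twice, or has an unused edge. In the latter case the tour makes at most one excursion into it from each extremity, and these reach disjoint sets of interior vertices.

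The completely traversed chains form a closed walk from the depot, possibly empty. Enumerate the $O(1)$ choices of these chains and their multiplicities. For one choice, let $U$ be the set of nodes visited. A *port* is an extremity, lying in $U$, of a chain that is not completely traversed.

There are at most $k$ ports. To see this, regard chains as edges, and extend a spanning tree of the traversed chains to a spanning tree on all nodes. The number $k(G)$ counts the extremities of non-tree chains and the nodes of degree one other than the depot. A port on a non-tree chain is itself one of these objects. The ports on tree chains lead to disjoint subtrees outside $U$. Each such subtree contains a leaf of the spanning tree, which either has degree one in $G$ or carries an extremity of a non-tree chain. So distinct ports are charged to distinct objects.

If two ports lie on different chains, leave them free and enumerate the turning points at all other ports. There are $O(n^{k-2})$ choices. For each choice, subtract the fixed traveling time from the budget, and put all customers already reached at station 0 of the first arm. The unreached interior vertices of the two chains complete a two-arm instance, which Lemma 10 solves.

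Otherwise all ports lie on one chain. With at most one port there is nothing to enumerate. With two ports and $k\ge3$, enumerate the $O(n)$ turning points at one of them.

There remains the case of two ports on one chain with $k=2$. This chain lies on a cycle, so the network is a cycle, possibly with an access path, and the chain is the whole cycle. An excursion reaching halfway around it is no better than a complete traversal, which is enumerated separately. We may therefore restrict both excursions to less than half the cycle, and they form two disjoint arms. □

### 4.2. Prize collecting TSP

**Theorem 13.** *For every fixed $k\ge2$,* PCTSP *on networks with at most $k$ ends and service times at most $\sigma$ can be solved in $O(\sigma^{10}n^{k-1}\log^2n\,\log(n\sigma))$ time. In particular, cycles take $O(\sigma^{10}n\log^2n\,\log(n\sigma))$ time.*

**Proof.** The reductions in the proof of Theorem 12 replace a tour only by one that serves the same customers and is no longer. It therefore suffices to solve PCTSP on each two-arm instance and add its fixed traveling time.

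A linear scan with two pointers computes
$$T_0=\min\{a_i+a'_j: p(L_i)+p(L'_j)\ge P_{\min}\}.$$
If no pair qualifies, the instance is infeasible. Otherwise its optimal duration lies in $[T_0,T_0+n\sigma]$. Binary search in this interval takes $O(\log(n\sigma))$ calls to Lemma 10. □

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay, SETH-based lower bounds for Subset Sum and Bicriteria Path, ACM Trans. Algorithms 18 (2022).

[2] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor, R. Wilber, Geometric applications of a matrix-searching algorithm, Algorithmica 2 (1987) 195–208.

[3] J. Alman, V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

[4] E. Angelelli, C. Bazgan, M.G. Speranza, Zs. Tuza, Complexity and approximation for Traveling Salesman Problems with profits, Theoret. Comput. Sci. 531 (2014) 54–65.

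[5] K. Axiotis, C. Tzamos, Capacitated dynamic programming: faster knapsack and graph algorithms, in: Proceedings of ICALP, 2019.

[6] K. Bringmann, Knapsack with small items in near-quadratic time, in: Proceedings of STOC, 2024.

[7] K. Buchin, M. Hagedoorn, G. Li, C. Rehs, Orienteering (with time windows) on restricted graph classes, arXiv:2410.12401, 2024.

[8] J.R. Driscoll, N. Sarnak, D.D. Sleator, R.E. Tarjan, Making data structures persistent, J. Comput. System Sci. 38 (1989) 86–124.

[9] F. Eisenbrand, R. Weismantel, Proximity results and faster algorithms for integer programming using the Steinitz lemma, ACM Trans. Algorithms 16 (2020).

[10] D. Feillet, P. Dejax, M. Gendreau, Traveling salesman problems with profits, Transp. Sci. 39 (2005) 188–205.

[11] Z. Galil, R. Giancarlo, Speeding up dynamic programming with applications to molecular biology, Theoret. Comput. Sci. 64 (1989) 107–118.

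[12] D.S. Hirschberg, L.L. Larmore, The least weight subsequence problem, SIAM J. Comput. 16 (1987) 628–638.

[13] E. Horowitz, S. Sahni, Computing partitions with applications to the knapsack problem, J. ACM 21 (1974) 277–292.

[14] International Olympiad in Informatics 2014, task *Holiday*.

[15] C. Jin, 0-1 Knapsack in nearly quadratic time, in: Proceedings of STOC, 2024.

[16] A. Polak, L. Rohwedder, K. Węgrzycki, Knapsack and Subset Sum with small items, in: Proceedings of ICALP, 2021.

[17] 3SUM in $O(n^{1.921})$ time via selected-entries subset convolution, arXiv:2612.10907, 2026.
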